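# The Exact Range of Free Privacy in Cache-aided Multiuser Private Information Retrieval with Uncoded Prefetching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cache-aided multiuser private information retrieval (MuPIR), $K_{\rm u}$ users with caches of size $M$ each retrieve one of $K$ messages from $N$ non-colluding databases. The databases know the caches, and no single database may learn anything about the demands. For uncoded prefetching and all $K,K_{\rm u},N\ge2$, we determine exactly when privacy is free, in the sense that the optimal load equals that of coded caching without privacy. For $M<K$, this happens if and only if $K\le K_{\rm u}$ and $M\le K(N-1)/(NK_{\rm u}-1)$. Achievability rests on a change of basis that gives the multicast messages of all demand vectors a common form. The converse allows nonlinear answers. The threshold persists in large systems: for $K=K_{\rm u}\to\infty$ and fixed $M$ and $N$, privacy costs nothing if $M\le1-1/N$, and a non-vanishing fraction of the load otherwise. We also settle the memory-load trade-off under arbitrary prefetching for two messages and two users, which was open for $N\ge4$.

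## I. Introduction

Private information retrieval (PIR) [1] lets a user download one of $K$ messages from $N$ databases without revealing its choice to any one of them. For a single user, privacy always has a price. It multiplies the download by $1+N^{-1}+\dots+N^{-(K-1)}$ [2], and the factor is the same when the user has a cache known to the databases [3]. Retrieving several messages together can lower the factor [4].

Coded caching, introduced by Maddah-Ali and Niesen (MAN) [5], serves many cache-equipped users with common multicast messages. Its optimal load under uncoded prefetching was found in [6] for $K\ge K_{\rm u}$, and by Yu, Maddah-Ali and Avestimehr (YMA) [7] in general.

Cache-aided MuPIR combines the two problems. Zhang, Wan, Sun, Ji and Caire [8] gave the *product design*, whose load is the MAN load times the PIR factor, and showed that it is optimal within a factor of 8. For $K=K_{\rm u}=2$, they found the optimal trade-off under uncoded prefetching. For the same case they gave a scheme with coded prefetching, verified its optimality by computer for $N=2,3$, and left $N\ge4$ open.

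The closest work to ours is their follow-up [9] on $K=2$. It leaves some bits of each message uncached and uses their delivery to hide the multicast messages. For $K_{\rm u}\in\{2,3\}$ and small caches, the resulting load equals the non-private optimum. Later papers treat subpacketization [10], multi-access caches [11], and small coded caches whose assignment to the users is hidden from the databases [12].

The examples in [8], [9] raise a basic question: for which systems and cache sizes is privacy free? We answer it completely under uncoded prefetching. Free privacy occurs for any number of messages, provided that there are at least as many users. It ends at an explicit cache size and does not return until the caches hold the whole library. When $K$ and $K_{\rm u}$ grow proportionally, the same threshold separates a vanishing relative cost from a non-vanishing one. Separately, we close the case left open in [8].

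The scheme takes the uncached bits and the special role of one database from [9], and additive query masking from [1]. Its new ingredient is to index multicast messages by sets of *messages* instead of sets of users, so that the whole demand vector is absorbed into one linear map per message. This is related to the fact, shown in [13], that the number of multicast messages needed depends only on the rank of the demand matrix. The converse starts from the acyclic bound of [6], [7] and shows that a private scheme can nearly meet the YMA load only if enough bits are cached by nobody.

*Notation convention.* We write $[n]=\{1,\dots,n\}$ and $Z_{\mathcal U}=(Z_u:u\in\mathcal U)$. We abbreviate $Z_{\{i,\dots,j\}}$ as $Z_{i:j}$, which is empty if $i>j$. Also, $\binom nk=0$ for $k>n$, and $(x)^+=\max\{x,0\}$.

## II. Problem Formulation

Let $K,K_{\rm u},N\ge2$. Each of $N$ databases (DBs) stores independent messages $W_1,\dots,W_K$, each consisting of $L$ uniform bits. User $u$ has a cache $Z_u$ of at most $ML$ bits, which is a fixed function of the library known to the DBs. Prefetching is *uncoded* if each $Z_u$ is a subset of the library bits.

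Given demands $\boldsymbol\theta\in[K]^{K_{\rm u}}$, the users jointly generate random queries $Q_1^{[\boldsymbol\theta]},\dots,Q_N^{[\boldsymbol\theta]}$. These may depend on the placement rule but, as usual, are independent of the message values. DB $n$ broadcasts an answer $A_n^{[\boldsymbol\theta]}$, which is an arbitrary function of its query and the library. Decodability means
$$H\big(W_{\theta_u}\mid Q^{[\boldsymbol\theta]}_{1:N},A^{[\boldsymbol\theta]}_{1:N},Z_u\big)=0\quad\text{for all }u,\boldsymbol\theta .$$
Privacy means that, for each $n$, the law of $(Q_n^{[\boldsymbol\theta]},A_n^{[\boldsymbol\theta]},W_{1:K},Z_{1:K_{\rm u}})$ does not depend on $\boldsymbol\theta$.

The load is $R=\sum_nH(A_n^{[\boldsymbol\theta]})/L$. Let $R^\star(M)$ be its infimum over all $L$ and all schemes, and let $R^\star_{\rm unc}(M)$ be the infimum under uncoded prefetching.

For the non-private benchmark, put $J=\min\{K,K_{\rm u}\}$ and, for $0\le t\le K_{\rm u}$,
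$$r_t=\frac{\binom{K_{\rm u}}{t+1}-\binom{K_{\rm u}-J}{t+1}}{\binom{K_{\rm u}}t}=\sum_{j=1}^J\frac{\binom{K_{\rm u}-j}{t}}{\binom{K_{\rm u}}t}=\sum_{j=1}^J\frac{\binom{K_{\rm u}-t}{j}}{\binom{K_{\rm u}}j}.\tag{1}$$
Since $J\ge2$, the last form shows that $r_t$ is strictly decreasing and strictly convex in $t$. Let $R_{\rm YMA}(M)$ be the piecewise linear function through the points $(tK/K_{\rm u},r_t)$. By [7], it is the optimal worst-case load under uncoded prefetching without privacy.

## III. Main Results

**Theorem 1 (Achievability).** *Let $K\le K_{\rm u}$. For every $t\in[K_{\rm u}-1]$, the pair*
$$M_t=\frac{K(N-1)t}{NK_{\rm u}-t},\qquad R_t=\frac{K(K_{\rm u}-t)+(N-1)K_{\rm u}r_t}{NK_{\rm u}-t}\tag{2}$$
*is achievable with uncoded prefetching and binary linear answers.*

*Proof.* See Section V. ∎

**Theorem 2 (Exact range of free privacy).** *For all $K,K_{\rm u},N\ge2$ and $0\le M<K$,*
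$$R^\star_{\rm unc}(M)=R_{\rm YMA}(M)\quad\Longleftrightarrow\quad K\le K_{\rm u}\ \text{ and }\ M\le\frac{K(N-1)}{NK_{\rm u}-1}.$$
*In this range, $R^\star_{\rm unc}(M)=K-\frac{K+1}2M$.*

*Proof.* Let $K\le K_{\rm u}$. The pair $(M_1,R_1)$ is a convex combination of $(0,K)$ and $(K/K_{\rm u},r_1)$. It therefore lies on the first segment of $R_{\rm YMA}$, which is $K-(K+1)M/2$. Memory sharing with $(0,K)$ achieves this segment for $M\le M_1$, and $R^\star_{\rm unc}\ge R_{\rm YMA}$ always holds. Necessity is proved in Section VI. ∎

For the system $(K,K_{\rm u},N)=(2,3,2)$ of [9], the known free range $M\le1/3$ grows to $M\le2/5$, and this cannot be improved. The gain does not fade in large systems. For $K=K_{\rm u}\to\infty$, $N=2$ and $M=1/2$, the optimal load under uncoded prefetching is asymptotically $3K/4$. The product design with memory sharing gives $11K/12$, so it obtains only a third of the possible saving over broadcasting the library.

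The next theorem shows that the cost of privacy beyond the threshold is of the same order as the load.

**Theorem 3 (Large systems).** *Fix $N\ge2$, $\alpha>0$ and $M\ge0$. Let $K_{\rm u}=\lceil\alpha K\rceil$ and $K\to\infty$. If $\alpha\ge1$ and $\alpha M\le1-1/N$, then $R^\star_{\rm unc}(M)/R_{\rm YMA}(M)\to1$. In every other case,*
$$\liminf_{K\to\infty}\frac{R^\star_{\rm unc}(M)}{R_{\rm YMA}(M)}>1 .$$

*Proof.* See Appendix A. ∎

For $K=K_{\rm u}\to\infty$ and $M=1$, we can determine this cost within a factor of 2.

**Theorem 4 (An explicit bound).** *If $K=K_{\rm u}$, then*
$$R^\star_{\rm unc}(M)\ge\frac N{3N-1}\Big(2K-1-\frac{K+1}2M\Big).\tag{3}$$
*In particular, for fixed $N$ and $K=K_{\rm u}\to\infty$,*
$$\frac1{6N-2}-o(1)\le\frac{R^\star_{\rm unc}(1)-R_{\rm YMA}(1)}K\le\frac1{3N}+o(1).$$

*Proof.* See Appendix B. ∎

The last result places no restriction on the prefetching.

**Theorem 5 (Two messages and two users).** *For $K=K_{\rm u}=2$, every $N\ge2$ and $0\le M\le2$,*
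$$R^\star(M)=\max\Big\{2-2M,\ \frac{(N+1)(3-2M)}{2N+1},\ \frac{(N+1)(2-M)}{2N}\Big\}.$$

*Proof.* This load is achievable by [8, Theorem 1]. The first term is the cut-set bound [5], and the third is the single-user bound [3]. The converse for the middle term is proved in Appendix C. ∎

## IV. An Example

Take $(K,K_{\rm u},N)=(3,3,2)$ and $t=1$, and call the messages $a,b,c$. We achieve $(M,R)=(3/5,9/5)$.

*1) Cache placement.* Each message has five bits. User $u\in[3]$ stores $a_u,b_u,c_u$. Bits 4 and 5 of each message are cached by nobody.

*2) Private delivery.* For each uncached bit, the users draw an independent, uniformly random linear combination of the three cached bits of the same message. A tilde denotes the bit plus its combination. For instance, $\tilde a_4=a_4+\rho_1a_1+\rho_2a_2+\rho_3a_3$.

DB 2 sends $\tilde a_4,\tilde a_5,\tilde b_4,\tilde b_5,\tilde c_4,\tilde c_5$. DB 1 sends the three sums in the header below, each increased by the entry for the actual demand. Four of the demands are shown.

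| Demand | $\tilde a_4+\tilde b_4$ | $\tilde a_5+\tilde c_4$ | $\tilde b_5+\tilde c_5$ |
|---|---|---|---|
| $(a,b,c)$ | $a_2+b_1$ | $a_3+c_1$ | $b_3+c_2$ |
| $(b,c,a)$ | $a_1+b_3$ | $a_2+c_3$ | $b_2+c_1$ |
| $(a,b,a)$ | $a_2+b_1$ | $a_1+a_3$ | $b_1+b_3$ |
| $(a,a,a)$ | $a_1+a_2$ | $a_1+a_3$ | $0$ |

*Decodability.* Subtracting the answers of DB 2 reveals the table entries. From these and its cache, each user obtains the first three bits of its message. It then removes the random combinations from the last two.

*Privacy.* Each entry involves only the two messages named in its column header. It therefore only shifts coefficients that are already uniform and independent.

*Performance.* Nine bits are sent, so $R=9/5=R_{\rm YMA}(3/5)$. The product design with memory sharing needs $9/4$.

## V. General Achievable Scheme

We prove Theorem 1. In this section, $\mathcal T$ and $\mathcal S$ range over the subsets of $[K_{\rm u}]$ of sizes $t$ and $t+1$, respectively. Since $K\le K_{\rm u}$, we regard $[K]$ as a subset of $[K_{\rm u}]$.

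*1) Cache placement.* Message $W_k$ consists of *block bits* $W^n_{k,\mathcal T}$, for all $n\in[N-1]$ and all $\mathcal T$, and *extra bits* $E_{k,\mathcal S}$, for all $\mathcal S\ni k$. Thus
$$L=(N-1)\binom{K_{\rm u}}t+\binom{K_{\rm u}-1}t=\frac{NK_{\rm u}-t}{K_{\rm u}}\binom{K_{\rm u}}t .$$
User $u$ stores every $W^n_{k,\mathcal T}$ with $u\in\mathcal T$. This takes $K(N-1)\binom{K_{\rm u}-1}{t-1}=M_tL$ bits.

*2) Private delivery.* Work in the algebra
$$\mathbb F_2[e_1,\dots,e_{K_{\rm u}}]/(e_1^2,\dots,e_{K_{\rm u}}^2).$$
Its basis consists of the monomials $e_{\mathcal U}=\prod_{u\in\mathcal U}e_u$, and $[y]_{\mathcal U}$ denotes the coefficient of $e_{\mathcal U}$ in $y$. Define
$$w_k^n=\sum_{\mathcal T}W^n_{k,\mathcal T}\,e_{\mathcal T},\qquad d_k=\sum_{u:\theta_u=k}e_u,\qquad X^n=\sum_{k=1}^Kd_kw_k^n .$$
The coefficients of $X^n$ are the MAN multicast messages for block $n$:
$$[X^n]_{\mathcal S}=\sum_{u\in\mathcal S}W^n_{\theta_u,\mathcal S\setminus\{u\}}.\tag{4}$$

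Let $\mathcal D\subseteq[K]$ be the set of requested messages. The forms $d_k$, $k\in\mathcal D$, are nonzero and have disjoint supports, so they are linearly independent. Choose an invertible linear map $\gamma$ on the span of $e_1,\dots,e_{K_{\rm u}}$ with $\gamma(d_k)=e_k$ for all $k\in\mathcal D$.

Every linear form squares to zero in this algebra. Hence $\gamma$ extends to a degree-preserving automorphism, and $\gamma(X^n)=\sum_{k\in\mathcal D}e_k\,\gamma(w_k^n)$. For $k\in\mathcal S\cap[K]$, put
$$\varphi^n_{k,\mathcal S}(W_k)=\begin{cases}[\gamma(w_k^n)]_{\mathcal S\setminus\{k\}},&k\in\mathcal D,\\0,&k\notin\mathcal D.\end{cases}$$
This is a linear form in the block bits of $W_k$ alone, and
$$[\gamma(X^n)]_{\mathcal S}=\sum_{k\in\mathcal S\cap[K]}\varphi^n_{k,\mathcal S}(W_k).\tag{5}$$
The demands enter (5) only through the forms $\varphi^n_{k,\mathcal S}$. The range of summation is the same for every demand vector.

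For each $k\in[K]$ and $\mathcal S\ni k$, the users draw an independent, uniformly random linear form $\rho_{k,\mathcal S}$ in the block bits of $W_k$. DB $N$ receives these forms and returns
$$A_{N,k,\mathcal S}=E_{k,\mathcal S}+\rho_{k,\mathcal S}(W_k),\qquad k\in[K],\ \mathcal S\ni k .$$
DB $n\in[N-1]$ receives the forms $\rho^n_{k,\mathcal S}=\rho_{k,\mathcal S}+\varphi^n_{k,\mathcal S}$. For each $\mathcal S$ meeting $[K]$, it returns
$$A_{n,\mathcal S}=\sum_{k\in\mathcal S\cap[K]}\big(E_{k,\mathcal S}+\rho^n_{k,\mathcal S}(W_k)\big).$$

*Decodability.* If $\mathcal S$ meets $[K]$, then (5) gives
$$A_{n,\mathcal S}+\sum_{k\in\mathcal S\cap[K]}A_{N,k,\mathcal S}=[\gamma(X^n)]_{\mathcal S}.$$
All other coefficients of $\gamma(X^n)$ vanish. Every user therefore obtains $\gamma(X^n)$ and applies $\gamma^{-1}$.

For $\mathcal T\not\ni u$, user $u$ recovers $W^n_{\theta_u,\mathcal T}$ from (4) with $\mathcal S=\mathcal T\cup\{u\}$, because it has cached the other terms. It then knows all block bits of $W_{\theta_u}$, and recovers each $E_{\theta_u,\mathcal S}$ from $A_{N,\theta_u,\mathcal S}$.

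*Privacy.* For every $\boldsymbol\theta$, each DB receives independent uniform linear forms indexed by the same pairs $(k,\mathcal S)$.

*Performance.* The number of downloaded bits is
$$K\binom{K_{\rm u}-1}t+(N-1)\left[\binom{K_{\rm u}}{t+1}-\binom{K_{\rm u}-K}{t+1}\right]=R_tL .$$
This proves Theorem 1. ∎

## VI. Converse

Fix a scheme with uncoded prefetching, cache size $M<K$ and load $R$.

### A. Two set functions

We view messages and caches as sets of library bits. For a set $Y$ of bits, let $|Y|$ be its cardinality divided by $L$, and define
$$f_{\boldsymbol\theta}(Y)=\frac1LH\big(A^{[\boldsymbol\theta]}_{1:N}\mid Y,Q^{[\boldsymbol\theta]}_{1:N}\big),\qquad g(Y)=\frac1{NL}\sum_{n=1}^NH\big(A^{[\boldsymbol\theta]}_n\mid Y,Q^{[\boldsymbol\theta]}_n\big).$$
By privacy, $g$ does not depend on $\boldsymbol\theta$. Both functions vanish on the whole library.

**Lemma 1.** *For every $\boldsymbol\theta$ and $Y\subseteq Y'$:*

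- *(a) $g(Y)\le f_{\boldsymbol\theta}(Y)\le Ng(Y)$, and $Ng(\emptyset)\le R$.*
- *(b) $0\le g(Y)-g(Y')\le f_{\boldsymbol\theta}(Y)-f_{\boldsymbol\theta}(Y')\le|Y'\setminus Y|$.*
- *(c) $f_{\boldsymbol\theta}$ and $g$ are submodular.*
- *(d) If $Z_u\subseteq Y$, then $f_{\boldsymbol\theta}(Y)-f_{\boldsymbol\theta}(Y\cup W_{\theta_u})=|W_{\theta_u}\setminus Y|$.*

*Proof.* The queries are independent of the library, so $Q_n$ may be replaced by $Q_{1:N}$ in the definition of $g$. Then (a) follows from monotonicity and subadditivity of entropy.

The differences in (b) are normalized conditional mutual informations between $Y'\setminus Y$ and either one answer (averaged over $n$) or all answers. This gives (b). It also gives (d), because the answers, the queries and $Y$ determine $W_{\theta_u}$.

Finally, $f_{\boldsymbol\theta}(Y)=H(A_{1:N},Y\mid Q_{1:N})/L-|Y|$ is a submodular function minus a modular one. The same holds for each term of $g$. ∎

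From now on, relabel the users and the messages by two independent uniform permutations. Sets and demands are specified in the new labels, and $\mathbb E$ averages over the relabeling. Put
$$Y_{i,j}=W_{1:i}\cup Z_{1:j},\qquad G(i,j)=\mathbb E\,g(Y_{i,j}),\qquad\delta(i,j)=G(i,j-1)-G(i,j)\ge0 .$$
Thus $\delta(i,j)$ measures what one answer reveals about a cache, given $i$ messages and $j-1$ other caches.

Let $x_t$ be the fraction of the library cached by exactly $t$ users, and let $x_{>T}=\sum_{t>T}x_t$. The memory constraint gives $\sum_ttx_t\le\tau$, where $\tau=K_{\rm u}M/K$. The average fraction of a message missed by $j$ users is
$$h_j=\mathbb E\,|W_1\setminus Z_{1:j}|=\sum_tx_t\binom{K_{\rm u}-j}t\Big/\binom{K_{\rm u}}t .$$
By (1), $\sum_{j\le J}h_j=\sum_tx_tr_t$. We also have
$$1-\frac{jM}K\le h_j\le x_0+\frac{K_{\rm u}-j}{K_{\rm u}},\qquad G(i,j)\le(K-i)h_j .\tag{6}$$
The first inequality is a union bound, and the second follows from the formula for $h_j$. The third is Lemma 1(b) with $Y'$ the whole library.

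Define the *excess* of the scheme as
$$\Delta=R-\sum_{j=1}^Jh_j .$$

**Lemma 2.** *Let $0\le i\le K-1$. For $1\le m\le\min\{K-i,K_{\rm u}\}$,*
$$NG(i,0)\ge\sum_{j=1}^m\big(h_j+\delta(i+j-1,j)\big)+G(i+m,m).\tag{7}$$
*For $j\in[K_{\rm u}]$,*
$$NG(i,j)\ge h_j .\tag{8}$$

*Proof.* Let user $j$ request message $i+j$ for each $j\in[m]$. Telescope $f_{\boldsymbol\theta}$ along the chain
$$Y_{i,0}\subseteq Y_{i,1}\subseteq Y_{i+1,1}\subseteq Y_{i+1,2}\subseteq\dots\subseteq Y_{i+m,m}.$$
Apply Lemma 1(b) to the steps that add a cache, (d) to the steps that add a message, and (a) to both ends. Averaging gives (7). For (8), let user 1 request message $K$ and apply (a) and (d) to $Y_{i,j}$. ∎

Taking $i=0$ and $m=J$ in (7) shows that $\Delta\ge0$. This is the acyclic bound of [6], [7].

### B. Consequences of a small excess

The chain in Lemma 2 involves at most $K$ users. The next lemma reaches all of them.

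**Lemma 3.** *Let $K\le K_{\rm u}$, $1\le m\le K-1$ and $K-m\le p\le K_{\rm u}-m$. Then*
$$\sum_{s=1}^m\delta(K-m+s-1,\,p+s)\le\Big\lceil\frac p{K-m}\Big\rceil\Delta .$$

*Proof.* Put $k=K-m$. Let each user $u\le p$ request the message in $[k]$ congruent to $u$ modulo $k$. Let user $p+s$ request message $k+s$ for $s\in[m]$. The other demands are arbitrary. Define
$$D=\bigcup_{s=1}^m\big(W_{k+s}\setminus Z_{p+1:p+s}\big),\qquad\sigma(Y)=f_{\boldsymbol\theta}(Y)-|D\setminus Y|\quad\text{for }Y\supseteq W_{1:k}.$$

Add $Z_{p+1},W_{k+1},\dots,Z_{p+m},W_K$ to $Y$ in this order. By Lemma 1(d), the message steps lower $f_{\boldsymbol\theta}$ by $|D\setminus Y|$ in total, and the final value is zero. Hence
$$\sigma(Y)=\sum_{s=1}^m\big(f_{\boldsymbol\theta}(Y^s)-f_{\boldsymbol\theta}(Y^s\cup Z_{p+s})\big),\tag{9}$$
where $Y^s=Y\cup W_{1:k+s-1}\cup Z_{p+1:p+s-1}$. In particular, $\sigma\ge0$. Since $\sigma$ is also submodular, it is subadditive on the sets containing $W_{1:k}$.

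Cover $[p]$ by $\lceil p/k\rceil$ possibly overlapping intervals $\mathcal U\subseteq[p]$ of length $k$. Then
$$\sigma(Y_{k,p})\le\sum_{\mathcal U}\sigma(W_{1:k}\cup Z_{\mathcal U}).\tag{10}$$
By (9) and Lemma 1(b), the left side has expectation at least $\sum_s\delta(k+s-1,p+s)$.

The users of each $\mathcal U$ request every message of $[k]$ exactly once. Starting from the empty set and adding their caches and requested messages alternately gives
$$\mathbb E\,f_{\boldsymbol\theta}(W_{1:k}\cup Z_{\mathcal U})\le R-\sum_{j=1}^kh_j .$$
Moreover, $D$ is disjoint from $W_{1:k}$, and $\mathbb E\,|D\setminus Z_{\mathcal U}|=\sum_{s=1}^mh_{k+s}$. Each term on the right of (10) therefore has expectation at most $\Delta$. ∎

The following sampling argument, in the spirit of Shearer's lemma [14], lets us remove caches from the conditioning.

**Lemma 4.** *For integers $0\le i\le K-1$, $T\ge1$ and $1\le j\le K_{\rm u}-T+1$,*
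$$G(i,0)\le G(i,j)+(K-i)\,x_{>T}+j\Big(\frac{K_{\rm u}}{K_{\rm u}-j-T+2}\Big)^{T-1}\delta(i,j).$$

*Proof.* Fix an ordering of the library bits that does not depend on the labels. Let $l\in[j]$, $Y=Y_{i,l-1}$ and $Y'=Y\cup Z_{l+1:j}$. For a bit $b\in Z_l\setminus Y$, let $B_b$ be the set of earlier bits of $Z_l$, and put
$$c_b=g(Y\cup B_b)-g(Y\cup B_b\cup\{b\})\in[0,1/L].$$
Telescoping gives $\delta(i,l)=\mathbb E\sum_{b\in Z_l\setminus Y}c_b$. Symmetry of the labels, the same telescoping from $Y'$, and submodularity give
$$\delta(i,j)=\mathbb E\big[g(Y')-g(Y'\cup Z_l)\big]\ge\mathbb E\sum_{b\in Z_l\setminus Y'}c_b .$$

Condition on the message labels and on the identities of users $1,\dots,l$. This fixes every $c_b$. If $b\in Z_l\setminus Y$ is cached by $t\le T$ users, then it lies outside $Y'$ with probability
$$\prod_{a=0}^{t-2}\frac{K_{\rm u}-j-a}{K_{\rm u}-l-a}\ \ge\ \pi:=\Big(\frac{K_{\rm u}-j-T+2}{K_{\rm u}}\Big)^{T-1}.$$
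Hence $\delta(i,l)\le\delta(i,j)/\pi+\mathbb E\,|V_l|$, where $V_l$ is the set of bits of $Z_l\setminus Y$ cached by more than $T$ users.

The sets $V_1,\dots,V_j$ are disjoint subsets of $W_{i+1:K}$, so their expected total size is at most $(K-i)x_{>T}$. Summing over $l\in[j]$ proves the lemma. ∎

### C. Nearly optimal placements

Let $t_0=\lfloor\tau\rfloor$. Let $\Lambda$ be the affine function that agrees with $r_t$ at $t_0$ and $t_0+1$, so that $R_{\rm YMA}(M)=\Lambda(\tau)$. Then
$$R-R_{\rm YMA}(M)=\Delta+\sum_tx_t\big(r_t-\Lambda(t)\big)+(r_{t_0}-r_{t_0+1})\Big(\tau-\sum_ttx_t\Big),\tag{11}$$
and all three terms are nonnegative.

Let $c>0$ be the minimum of $r_{t_0}-r_{t_0+1}$ and the second differences $r_{s-1}-2r_s+r_{s+1}$ for $s\in\{t_0,t_0+1\}\cap[K_{\rm u}-1]$. By convexity, $r_t-\Lambda(t)$ is at least $c$ times the distance from $t$ to $\{t_0,t_0+1\}$.

Consider any sequence of schemes with $(R-R_{\rm YMA}(M))/c\to0$. By (11), the mean of this distance under $(x_t)$ tends to zero, and so does $\tau-\sum_ttx_t$. Therefore
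$$x_{t_0}=t_0+1-\tau+o(1),\qquad x_{t_0+1}=\tau-t_0+o(1).\tag{12}$$

### D. Proof of necessity in Theorem 2

Suppose that $R^\star_{\rm unc}(M)=R_{\rm YMA}(M)$, and take schemes whose loads tend to this value. By (11), $\Delta\to0$, and (12) holds. Put $j_0=K_{\rm u}-t_0\ge1$. By (12), $h_j$ has a positive limit for $j\le j_0$ and tends to zero for $j>j_0$.

*Step 1: $j_0\ge K$.* Otherwise $j_0\le K-1$. Inequality (7) with $(i,m)=(0,j_0)$, followed by (8) for $G(j_0,j_0)$, gives
$$\Delta\ge\frac{h_{j_0}}N-\sum_{j_0<j\le J}h_j .$$
The right side has a positive limit, a contradiction. Thus $j_0\ge K$, and in particular $K\le K_{\rm u}$.

*Step 2: $t_0=0$.* Lemma 3 with $m=1$ gives $\delta(K-1,j)\to0$ for $K\le j\le K_{\rm u}$. By (8) and (6),
$$\frac{h_{K-1}}N\le G(K-1,K-1)=G(K-1,K_{\rm u})+o(1)\le x_0+o(1).$$
The left side has a positive limit by Step 1. By (12), this forces $t_0=0$.

*Step 3: the threshold.* We now have $x_0\to1-\tau$, $x_{>1}\to0$ and $h_1\to1-\tau/K_{\rm u}$. Use (7) with $(i,m)=(K-1,1)$ and Lemma 4 with $(i,j,T)=(K-1,K_{\rm u},1)$. Together with (6), they give
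$$\frac{h_1}N\le G(K-1,0)\le x_0+x_{>1}+K_{\rm u}\,\delta(K-1,K_{\rm u}).$$
In the limit, $1-\tau/K_{\rm u}\le N(1-\tau)$. This is equivalent to $M\le K(N-1)/(NK_{\rm u}-1)$. ∎

## VII. Conclusion

Under uncoded prefetching and for $M<K$, privacy against the databases is free exactly when $K\le K_{\rm u}$ and $M\le K(N-1)/(NK_{\rm u}-1)$. The scheme and the converse meet at the same condition: at least a fraction $1/N$ of what a user misses must be cached by nobody. Beyond the threshold we have proved a strict cost, which is a non-vanishing fraction of the load when $K$ and $K_{\rm u}$ grow proportionally with $M$ and $N$ fixed. We have not determined the exact load there for general parameters.

## Appendix A: Proof of Theorem 3

Suppose that $\alpha\ge1$ and $\alpha M\le1-1/N$. Using only $\min\{M,M_1\}$ of the memory, Theorem 2 gives
$$0\le R^\star_{\rm unc}(M)-R_{\rm YMA}(M)\le\frac{K+1}2(M-M_1)^+=o(K),$$
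because $M_1\to(1-1/N)/\alpha$. Since $R_{\rm YMA}(M)\ge K-(K+1)M/2$ and $M<1$, the ratio tends to 1.

Conversely, suppose that the lower limit of the ratio is 1. Since $R_{\rm YMA}\le K$, along a subsequence of $K$ there are schemes with $R-R_{\rm YMA}(M)=o(K)$. By (11), $\Delta=o(K)$.

Fix an integer $T\ge1$ and $0<\varepsilon<\min\{\alpha,1\}/4$, and put $m=\lfloor\varepsilon K\rfloor$. Note that $\tau\to\alpha M$ and $x_{>T}\le\tau/T$. If indices $(i,j)$ satisfy $K_{\rm u}-j\ge m$ and $\delta(i,j)=o(1)$, then Lemma 4 yields
$$G(i,0)\le G(i,j)+(K-i)\tau/T+o(K).\tag{13}$$

*Case $\alpha<1$.* For large $K$ we have $J=K_{\rm u}$, and (7) gives $\sum_{j\le K_{\rm u}}\delta(j-1,j)\le\Delta$. We can therefore choose $j$ with $K_{\rm u}-2m<j\le K_{\rm u}-m$ and $\delta(j-1,j)=o(1)$. Put $i=j-1$.

Applying (7) to the chain from $Y_{0,0}$ to $Y_{i,i}$ gives
$$G(i,j)\le G(i,i)\le\Delta+\sum_{l=j}^{K_{\rm u}}h_l\le2\varepsilon K+o(K).$$
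By (13), $G(i,0)\le(2\varepsilon+\tau/T+o(1))K$.

On the other hand, let $m'=\lfloor\min\{K-K_{\rm u},K_{\rm u},K/(2M+1)\}\rfloor$. By (7) and (6),
$$G(i,0)\ge G(K_{\rm u},0)\ge\frac1N\sum_{l=1}^{m'}h_l\ge\frac{m'}{2N}.$$
The ratio $m'/K$ has a positive limit that does not depend on $\varepsilon$ or $T$. Taking $\varepsilon$ small and $T$ large gives a contradiction.

*Case $\alpha\ge1$.* Apply Lemma 3 with $2m$ in place of $m$ and with $p=K_{\rm u}-2m$. Its right side is $o(K)$, so the smallest of its first $m$ terms is $o(1)$. This gives indices with
$$\delta(i,j)=o(1),\qquad m<K-i\le2m,\qquad m\le K_{\rm u}-j<2m .$$
By (6), $G(i,j)\le(K-i)(x_0+2\varepsilon)$. By (7) and (6),
$$NG(i,0)\ge\sum_{l=1}^{K-i}h_l\ge(K-i)(1-2\varepsilon M).$$
Substituting both bounds into (13) and dividing by $K-i$ gives
$$\frac{1-2\varepsilon M}N\le x_0+2\varepsilon+\frac\tau T+o(1).$$
Since $\varepsilon$ and $T$ are arbitrary, $\liminf x_0\ge1/N$.

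For each fixed $t$, (1) gives $r_t/K\to\int_0^1(1-y/\alpha)^t\,dy$. This limit is strictly decreasing and strictly convex in $t$. As $t_0$ is bounded, the constant $c$ of Section VI-C is at least a positive constant times $K$. Hence (12) applies, and $x_0\to(1-\alpha M)^+$. It follows that $\alpha M\le1-1/N$. ∎

## Appendix B: Proof of Theorem 4

The argument adds three expansions of the same entropy. It is patterned on outer bounds for exact-repair regenerating codes [15], [16]. Privacy is what allows us to keep one answer in the conditioning.

Let user $i$ request message $i$, and write $A=A_{1:N}$. All entropies below are conditioned on the queries, divided by $L$, and averaged over the relabeling of Section VI. Put
$$\kappa=H(W_{1:K}\mid A)\ge K-Ng(\emptyset),\qquad\eta=\sum_{i=1}^KH(Z_i\mid A,W_{1:i}).$$
Since $(A,Z_i)$ determines $W_i$, the chain rule gives, for every $n$,
$$\kappa=\sum_iH(Z_i\mid A,W_{1:i-1})-\eta\le\frac{K+1}2M-\eta,\tag{14}$$
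$$\kappa=\sum_iH(Z_i\mid A,Y_{i-1,i-1})\le\sum_iH(Z_i\mid A_n,Y_{i-1,i-1}),\tag{15}$$
$$\kappa=\sum_i\big[H(W_i\mid A,Y_{i-1,i-1})+H(Z_i\mid A,Y_{i,i-1})\big]\le\sum_iH(W_i\mid A_n,Y_{i-1,i-1})+\eta.\tag{16}$$
In (14) we used $\mathbb E\,|Z_i\setminus W_{1:i-1}|\le(K-i+1)M/K$.

For $i\ge2$,
$$H(W_i\mid A_n,Y_{i-1,i-1})\le H(W_i\mid A_n,Y_{i-2,i-1})=H(W_{i-1}\mid A_n,Y_{i-2,i-1}).$$
The equality follows by exchanging the labels of messages $i-1$ and $i$, because an entropy involving only one answer does not depend on the demands. Thus (16) gives
$$\kappa\le1+\sum_{i=1}^{K-1}H(W_i\mid A_n,Y_{i-1,i})+\eta.\tag{17}$$

The summands on the right of (15) and (17) are distinct terms of the chain rule for $H(W_{1:K}\mid A_n)=K-H(A_n)$ along $Y_{0,0}\subseteq Y_{0,1}\subseteq Y_{1,1}\subseteq\cdots$. Adding (14), (15) and (17) and averaging over $n$ gives
$$3\big(K-Ng(\emptyset)\big)\le\frac{K+1}2M+1+K-g(\emptyset).$$
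With $R\ge Ng(\emptyset)$, this proves (3).

Since $R_{\rm YMA}(1)=(K-1)/2$, the stated lower bound at $M=1$ follows. For the upper bound, Theorem 1 gives, for fixed $t$,
$$\Big(M_t,\frac{R_t}K\Big)\to\Big(t\Big(1-\frac1N\Big),\ \frac1N+\frac{1-1/N}{t+1}\Big).$$
For $K\ge3$ we have $M_1\le1\le M_2$. Memory sharing between $t=1$ and $t=2$ gives $R/K\to\frac12+\frac1{3N}$ at $M=1$. ∎

## Appendix C: Proof of Theorem 5

We show that every scheme with $K=K_{\rm u}=2$ and arbitrary prefetching satisfies
$$(2N+2)M+(2N+1)R\ge3N+3 .\tag{18}$$
All entropies are conditioned on the queries and divided by $L$. For $k\in\{1,2\}$, define
$$a_{n,k}=H(A_n\mid W_k),\qquad\zeta_{n,k}=H(W_{3-k}\mid W_k,Z_1,Z_2,A_n).$$
By privacy, neither these quantities nor $H(Z_u\mid W_k,A_n)$ depend on the demands.

*Distinct demands.* Let user $u$ request $W_k$ and the other user request $W_{3-k}$. Write $A$ for all the answers. Then
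$$\begin{aligned}M+R&\ge H(Z_u,A)=1+a_{n,k}+H(Z_u\mid W_k,A_n)+H(A\mid W_k,A_n,Z_u)\\&\ge1+a_{n,k}+H(Z_u\mid W_k,A_n)+\zeta_{n,k}.\end{aligned}$$
The last step conditions also on the other cache, which together with $A$ determines $W_{3-k}$. Add these bounds for $u=1,2$ and use
$$H(Z_1\mid W_k,A_n)+H(Z_2\mid W_k,A_n)\ge H(Z_1,Z_2\mid W_k,A_n)=1-a_{n,k}-\zeta_{n,k}.$$
We obtain
$$2M+2R-3\ge a_{n,k}+\zeta_{n,k}\qquad\text{for all }n,k.\tag{19}$$

*Equal demands.* Let both users request $W_k$, and again write $A$ for all the answers. By decodability and submodularity,
$$\begin{aligned}2M+2H(A)&\ge H(Z_1,A,W_k)+H(Z_2,A,W_k)\\&\ge H(Z_1,Z_2,A,W_k)+H(A,W_k)\\&\ge(2-\zeta_{1,k})+1+H(A\mid W_k).\end{aligned}$$
The messages are independent and together determine $A$, so
$$H(A\mid W_k)=I(A;W_{3-k}\mid W_k)\ge I(A;W_{3-k})\ge H(A)-\sum_na_{n,3-k}.$$
Since $H(A)\le R$, it follows that
$$\zeta_{1,k}+\sum_na_{n,3-k}\ge3-2M-R .\tag{20}$$

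Sum (19) over all $n$ and $k$, and sum (20) over $k$. As every $\zeta_{n,k}$ is nonnegative, we get $2N(2M+2R-3)\ge2(3-2M-R)$, which is (18). ∎
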